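\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Local maxima of the likelihood for a probability mass function\\ with unknown labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical theory of the pattern maximum likelihood estimator concerns the global maximum of a non-concave likelihood, while the estimator is usually computed by a local method, the EM algorithm. We study what the local method finds. For every probability mass function with a regularly varying tail of index $-\kappa<-1$, all local maxima estimate the ordered probabilities with uniformly small relative error, up to any fixed multiple of the number of observed species. The same holds for the limit of the sieved EM algorithm from almost every starting point, under a condition on the truncation level that is also necessary. For $\kappa<2$ the $L_1$ error is negligible compared with that of the naive estimator. Some assumption on the population is needed. We construct populations of at most $n$ species for which the global maximum is consistent, but which with probability at least $1/2-o(1)$ produce a local maximum that is inconsistent and traps the EM algorithm.
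\end{abstract}

\noindent\emph{MSC:} 62G05, 62G20, 65C60.

\section{Introduction}

A sample of $n$ individuals is taken from a population of unknown species, and we record only which individuals are of the same species. We wish to estimate the ordered species probabilities $\theta_1\ge\theta_2\ge\cdots$, including those of species that the sample has missed.

The \emph{naive estimator} sorts the observed relative frequencies, and so vanishes beyond the number $K$ of observed species. The Good--Turing estimator \cite{good} gives the total probability of the missed species, but not how it is divided. Orlitsky et al.\ \cite{osvz} proposed to maximise the probability of the unlabelled data. This is the \emph{pattern}, or \emph{profile}, \emph{maximum likelihood estimator} (PML), and a Monte Carlo EM algorithm for it was given in \cite{ossvz}.

Anevski, Gill and Zohren \cite{agz} took up the PML as a means of continuing the naive estimator into the unobserved tail, with forensic DNA databases in mind. They proved existence and consistency in a model that allows a continuous part, the \emph{blob}, and introduced a sieved estimator with a stochastic EM algorithm. Three difficulties remained. Their bounds for the PML are weaker than their bounds for the naive estimator. Their sieve theorem excludes power laws, which are the usual model in the forensic application \cite{cg}. And they observed that the algorithm has many possible limits, some of them unwanted.

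The global maximum is now much better understood. Acharya et al.\ \cite{ados} and Hao and Orlitsky \cite{ho} proved that it has optimal sample complexity for many functionals. Han and Shiragur \cite{hs} proved that on $k$ species it attains the minimax $L_1$ rate $\sqrt{k/(n\log n)}$ whenever this is polynomially larger than $n^{-1/3}$; see \cite{han} for limitations. Convex relaxations produce points whose likelihood is provably near the maximum \cite{css,acss}, and linear programming also improves on the naive estimator \cite{vv}. These results on the PML start from a comparison of the likelihood at the estimate with the likelihood at the truth. No such comparison is available at a local maximum, so they do not cover the output of EM.

For finite Gaussian mixtures, bad local maxima were found by Jin et al.\ \cite{jin}. Global convergence results are given in \cite{zhou,univ}, and in \cite{mena} for a variant that enforces known weights. Those papers concern i.i.d.\ observations from a given finite mixture. Here there is a single observed partition, and there are more parameters than observed species.

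We prove three results.
\begin{enumerate}
\item From almost every starting point the sieved EM algorithm converges to a point satisfying certain first and second order conditions. Every local maximum satisfies them too. We call such points \emph{stable} (Theorem~\ref{t:em}).
\item If $\theta_j=l(j)j^{-\kappa}$ with $l$ slowly varying and $\kappa>1$, then all stable points recover $\theta$ in relative error, including its unobserved tail (Theorem~\ref{t:main}). For $\kappa<2$ they all beat the naive estimator by a factor tending to infinity (Theorem~\ref{t:naive}). The estimator makes no use of the power law assumption.
\item For other populations there are inconsistent local maxima, even when the number of species is at most $n$ and all probabilities are $O(n^{-1}\log^2n)$ (Theorem~\ref{t:bad}).
\end{enumerate}
The second result rests on an identity which turns the second order conditions, summed over species, into a sum of squares. The third rests on a chain of groups of species, along which an instability is passed on and shrunk until sampling noise hides it.

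Section~\ref{s:model} describes the model and Section~\ref{s:em} states the result on the algorithm. Section~\ref{s:cons} contains the consistency results and the counterexample, and Section~\ref{s:disc} a discussion. Theorems~\ref{t:em} and~\ref{t:bad} are proved in Appendices~\ref{a:em} and~\ref{a:bad}.

\section{The model, the algorithm and the estimators}\label{s:model}

\subsection{The extended and the sieved model}

We use the model of \cite{agz}. Let $\Theta$ be the set of sequences $\phi_1\ge\phi_2\ge\dots\ge0$ with blob mass $\phi_0=1-\sum_{j\ge1}\phi_j\ge0$. Each individual drawn from the blob is of a new species. Norms are taken over $j\ge1$, and ``local'' refers to the $L_1$ norm. The sieve $\Theta^{(k)}$ consists of the $\phi$ with $\phi_{k+1}=0$, and $\Theta^{(\infty)}=\Theta$. The true parameter $\theta$ has $\theta_0=0$.

The data are the ordered counts $N_1\ge\dots\ge N_K>0$, continued by zeros, and the naive estimator is $\hat f=N/n$. Put $r_y=\#\{i:N_i=y\}$ for $y\ge1$. A sequence $Y=(Y_0,Y_1,\dots)$ of nonnegative integers is \emph{admissible} if
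\[
\#\{j\ge1:Y_j=y\}+Y_01_{\{y=1\}}=r_y\qquad\text{for all }y\ge1 .
\]
For nonnegative summable $x=(x_0,x_1,\dots)$ let
\[
Z(x)=\sum_{Y\text{ admissible}}\ \prod_{j\ge0}\frac{x_j^{Y_j}}{Y_j!},\qquad
\ell(x)=\log Z(x)-\sum_{j\ge0}x_j .
\]
The likelihood of $\phi$ is $n!Z(\phi)$, and we consider only points where it is positive. We write $x=n\phi$ and call $x_j$ the \emph{rate} of species $j$.

The function $Z$ is homogeneous of degree $n$ and symmetric in $x_1,x_2,\dots$, and decreasing rearrangement is a contraction in every $L_p$ norm. Hence $\phi$ is a local maximum of the likelihood exactly when $x$ is a local maximum of $\ell$ with the order and sum constraints removed.

\subsection{The EM algorithm and stable points}

Normalising the terms of $Z(x)$ gives the conditional law of the labelled counts $Y$ given the data. We write $P$ and $E$ for this law and $P_j$ for the law of $Y_j$. The symbol $\mathbb E$ is reserved for sampling from $\theta$. On a sieve, the EM algorithm is the iteration
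\begin{equation}\label{e:em}
x_j\ \longmapsto\ EY_j=x_j\,\partial_j\log Z(x),\qquad 0\le j\le k,
\end{equation}
on the simplex $\sum_jx_j=n$. Exchanging $Y_i$ and $Y_j$ shows that $x_i\ge x_j$ implies $EY_i\ge EY_j$ for $i,j\ge1$. So with an exact E step, the isotonic regression in the M step of \cite{agz} has no effect.

Let $Z^{(y)}$ be defined as $Z$ with $r_y$ lowered by one, and as zero if $r_y=0$. Put $U_y=Z^{(y)}/Z$. Then $\partial_0Z=Z^{(1)}$, and adding a species of rate $z$ multiplies $e^\ell$ by
\begin{equation}\label{e:add}
e^{-z}\big(1+U_1z+U_2z^2/2+\cdots\big).
\end{equation}

\begin{definition}
A point $\phi\in\Theta^{(k)}$, $k\le\infty$, is \emph{stable} if
\begin{itemize}
\item[(S1)] $EY_j=x_j$ and $\Var\,Y_j\le x_j$ for all $j\ge0$;
\item[(S2)] $U_1\le1$;
\item[(S3)] if $x_0>0$, then either $U_2\le1$, or $k<\infty$ and $x_k>0$.
\end{itemize}
The random set of stable points is denoted by $\mathcal S_k$.
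\end{definition}

We shall often use the following inequality. If $Y$ is a count with mean $x$ and variance at most $x$, and $\psi$ is convex and decreasing on $[1,\infty)$, then Jensen's inequality for the size-biased law gives
\begin{equation}\label{e:jensen}
E[Y\psi(Y);\,Y\ge1]\ge x\,\psi(1+x).
\end{equation}

\section{Convergence of the EM algorithm}\label{s:em}

The following theorem reduces the study of the PML, of the sieved PML and of the algorithm to the study of stable points.

\begin{theorem}\label{t:em}
(i) For $k\le\infty$, every local maximum of the likelihood on $\Theta^{(k)}$ is stable.

(ii) Let $r_1\ge1$ and $K\le k<\infty$. The iteration \eqref{e:em} converges from every starting point in the open simplex. For Lebesgue almost every starting point the limit, sorted and divided by $n$, is stable.
\end{theorem}

\section{Consistency results}\label{s:cons}

\subsection{Consistency of all stable points under power laws}

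Let $\Theta_\kappa$ be the class of $\theta$ with $\theta_j=l(j)j^{-\kappa}$, where $l$ is slowly varying and $\kappa>1$. Put
\[
\alpha=1/\kappa,\qquad a_n=\#\{j:n\theta_j\ge1\},\qquad p_y=\alpha\,\Gamma(y-\alpha)/y!\quad(y\ge1).
\]
Then $a_n=n^{\alpha+o(1)}$, and $p_y\asymp y^{-1-\alpha}$ is decreasing. By Karlin's theorem \cite{karlin,ghp}, almost surely
\begin{equation}\label{e:karlin}
r_y/a_n\to p_y\quad(y\ge1),\qquad K/a_n\to\sum_{y\ge1}p_y=\Gamma(1-\alpha).
\end{equation}
Other standard facts on regular variation are taken from \cite{bgt}.

The proof runs as follows. Lemma~\ref{l:prod} shows that the laws $P_j$ nearly belong to one power series family. Lemma~\ref{l:zero} converts (S2) and (S3) into inequalities that survive a limit. Lemma~\ref{l:rigid}, the main step, shows that the limiting conditions have only one solution. Lemma~\ref{l:limit} takes the limit, and Lemma~\ref{l:head} treats the frequent species.

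Given numbers $u_0=1$ and $u_y\ge0$, write
\[
A(z)=\sum_{y\ge0}\frac{u_yz^y}{y!},\qquad Q_z(y)=\frac{u_yz^y}{y!\,A(z)} .
\]
Let $S=\#\{y\ge1:r_y>0\}$. The first lemma is a form of the Sinkhorn approximation to the pattern likelihood \cite{vontobel,acss}.

\begin{lemma}\label{l:prod}
Assume (S1) and $r_1\ge1$, and put $\gamma=S\log(2e\sqrt n)$. There are $u_y$, finitely many of them nonzero, such that
\[
|u_1-1|\,x_0+\sum_{j\ge1}\|P_j-Q_{x_j}\|_1\le6\sqrt{K\gamma}+3\gamma .
\]
\end{lemma}

\begin{proof}
We use an inequality of Gurvits \cite{gurvits}. Let $G$ be an entire function with nonnegative Taylor coefficients, such that $G$ and all its partial derivatives of all orders are log-concave or zero on the positive orthant. Then the coefficient of $u^r=\prod_yu_y^{r_y}$ in $G$ is at least
\[
\prod_y\frac{r_y^{r_y}e^{-r_y}}{r_y!}\ \inf_{u>0}\frac{G(u)}{u^r}.
\]
Products of affine functions with nonnegative coefficients are real stable, so they satisfy the hypothesis, and so do their locally uniform limits.

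Set $u_y=0$ when $r_y=0$, and take $G(u)=e^{u_1x_0}\prod_{j\ge1}A(x_j)$ as a function of the other $S$ variables. Its coefficient of $u^r$ is $Z(x)$. As $m!\le e\sqrt m\,(m/e)^m$, we can choose $u$ with $Z(x)u^r/G(u)\ge e^{-\gamma}$.

Let $Q$ make the $Y_j$ independent, with $Y_0$ Poisson of mean $u_1x_0$ and $Y_j\sim Q_{x_j}$. Then $P$ is $Q$ conditioned on admissibility, an event of probability $Z(x)u^r/G(u)$. So the relative entropy of $P$ with respect to $Q$ is at most $\gamma$. Since $Q$ is a product, the marginal relative entropies sum to at most $\gamma$. The one for $j=0$ is at least $x_0(u_1-1-\log u_1)$, because $EY_0=x_0$. Hence
\[
x_0(\sqrt{u_1}-1)^2+\sum_{j\ge1}\sum_{y\ge1}\Big(\sqrt{P_j(y)}-\sqrt{Q_{x_j}(y)}\Big)^2\le\gamma .
\]
Now apply the Cauchy--Schwarz inequality, using $x_0+\sum_{j,y\ge1}P_j(y)=K$ and $\|P_j-Q_{x_j}\|_1\le2\sum_{y\ge1}|P_j(y)-Q_{x_j}(y)|$.
\end{proof}

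For a cut-off $X>0$ and $y\ge1$ define
\[
F_y=\sum_{j\ge1:\,x_j\le X}1_{\{Y_j=y\}}+Y_01_{\{y=1\}},\qquad
M_y=\sum_{j\ge1:\,x_j\le X}x_j^y1_{\{Y_j=0\}}+x_01_{\{y=1\}} .
\]

\begin{lemma}\label{l:zero}
At a stable point, $(EF_1)^2\le r_1(EM_1+X)$. If $b=x_i>0$ for some $i\ge1$, or if $b=0$ and $U_2\le1$, then also
\[
2(EF_2-br_2)_+^2\le r_2(EM_2+X^2).
\]
\end{lemma}

\begin{proof}
Take a sequence $Y'$ counted in $Z^{(y)}$. Make it admissible by giving the count $y$ to an unseen species $j$ with $x_j\le X$, chosen with probability $x_j^y/M_y(Y')$. If $y=1$, raise $Y'_0$ by one with the remaining probability $x_0/M_1(Y')$. The result $Y$ satisfies $M_y(Y')\le M_y(Y)+X^y$. Adding up the weight carried to each $Y$ gives
\[
U_y\ge y!\,E\big[F_y/(M_y+X^y)\big].
\]
Since $F_y\le r_y$, the Cauchy--Schwarz inequality yields $y!(EF_y)^2\le U_y\,r_y(EM_y+X^y)$. This proves the first claim and the case $b=0$.

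For $b=x_i$, let $Z^{(2)}_{-i}$ be $Z^{(2)}$ with species $i$ deleted. Then
\[
x_i^2Z^{(2)}_{-i}/Z=2P_i(2)\le EY_i(Y_i-1)\le x_i^2 .
\]
Repeat the argument without species $i$. This replaces $U_2$ by $Z^{(2)}_{-i}/Z\le1$, and $F_2$ by $F_21_{\{Y_i=0\}}$, whose mean is at least $EF_2-x_ir_2$.
\end{proof}

\begin{lemma}\label{l:rigid}
Let $A$ be entire, and let $\mu$ be a measure on $[0,\infty)$ with $\int(1+z)^{-1}d\mu<\infty$. Assume that
\begin{itemize}
\item[(a)] $y!\,p_y=u_y\int z^{y-1}A(z)^{-1}d\mu(z)$ for all $y\ge1$;
\item[(b)] for $\mu$-almost every $z>0$, the law $Q_z$ has mean $z$ and variance at most $z$;
\item[(c)] $u_1\le1$, and $u_2\le u_1$ if $\mu\{0\}>0$.
\end{itemize}
Then $d\mu=\alpha z^{-\alpha}dz$.
\end{lemma}

\begin{proof}
By (a), all $u_y$ are positive, and for $y\ge1$
\[
d\lambda_y=\frac{u_yz^{y-1}}{y!\,p_yA(z)}\,d\mu
\]
is a probability measure. Let $m_y$ be its mean, and put $v_y=u_{y+1}/u_y$ for $y\ge0$. Since $(y+1)p_{y+1}/p_y=y-\alpha$, condition (a) gives a version of the formula of Good and Robbins \cite{good,robbins}:
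\begin{equation}\label{e:robbins}
m_yv_y=y-\alpha,\qquad\int(z-m_y)^2d\lambda_y=m_y(m_{y+1}-m_y).
\end{equation}
In particular $m_y$ is nondecreasing.

For $z$ as in (b),
\[
\sum_yQ_z(y)v_y=\frac{A'(z)}{A(z)}=1,\qquad\sum_yQ_z(y)\,y\,v_y=\frac{zA''(z)}{A(z)}\le z .
\]
Therefore $\sum_{y\ge0}Q_z(y)(y-\alpha-z)(v_y-1)\le0$. The term $y=0$ is nonnegative because $v_0=u_1\le1$. Dropping it and dividing by $z$, we get
\begin{equation}\label{e:point}
\sum_{y\ge1}\frac{u_yz^{y-1}}{y!\,A(z)}\,(y-\alpha-z)(v_y-1)\le0 .
\end{equation}
At $z=0$ the left side is $(1-\alpha)(u_2-u_1)$. So by (c), \eqref{e:point} holds $\mu$-almost everywhere. Integrating term by term and using \eqref{e:robbins} gives
\begin{equation}\label{e:squares}
I:=\sum_{y\ge1}p_y\,m_y\,(v_y-1)^2\le0 .
\end{equation}

We must justify the integration. By convexity,
\[
m_y(v_y-1)^2=\frac{(y-\alpha-m_y)^2}{m_y}\le\int\frac{(y-\alpha-z)^2}{z}\,d\lambda_y .
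\]
Hence the terms $y\ge2$ of $I$ sum to at most $\int_{z>0}z^{-2}\sum_{y\ge2}Q_z(y)(y-\alpha-z)^2d\mu$. By (b), the inner sum is at most $2z^2$ for $z\le1$ and at most $2z$ for $z\ge1$. Thus $I<\infty$.

If $m_y\ge4y$, the indices from $y$ to $2y$ contribute at least $y^2p_{2y}\asymp y^{1-\alpha}$ to $I$. So $m_y=O(y)$, and summing over dyadic blocks shows that $V=\sum_yp_y(m_{y+1}-m_y)$ is finite. By \eqref{e:robbins} and the Cauchy--Schwarz inequality,
\[
\sum_{y\ge1}p_y|v_y-1|\int|y-\alpha-z|\,d\lambda_y\le I+\sqrt{IV}<\infty .
\]
This proves \eqref{e:squares}.

It follows that $u_y=u_1$ for all $y\ge1$, that is, $A(z)=1+u_1(e^z-1)$. By (a), $\mu$ charges $(0,\infty)$, so $A'(z)=A(z)$ for some $z$, and $u_1=1$. Now (a) says that $e^{-z}d\mu$ has the moments of $\alpha z^{-\alpha}e^{-z}dz$. A gamma law is determined by its moments.
\end{proof}

\begin{lemma}\label{l:limit}
Consider a deterministic sequence of data sets satisfying \eqref{e:karlin} and $S\log n=o(a_n)$. Let $k_n\le\infty$ satisfy $k_n/a_n\to\infty$, and choose any $\phi\in\mathcal S_{k_n}$ for each $n$. Put
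\[
\mu_n=a_n^{-1}\Big(x_0\delta_0+\sum_{j\ge1}x_j\delta_{x_j}\Big).
\]
Then $(1+z)^{-1}d\mu_n$ converges weakly on $[0,\infty)$ to $(1+z)^{-1}\alpha z^{-\alpha}dz$.
\end{lemma}

\begin{proof}
\emph{Step 1: tightness.} By \eqref{e:jensen} with $\psi(y)=1/y$, and by Chebyshev's inequality,
\begin{equation}\label{e:tight}
x_0+\sum_{j\ge1}\frac{x_j}{1+x_j}\le K,\qquad\#\{j\ge1:x_j>X\}\le2\sum_{y>X/2}r_y\quad(X\ge8).
\end{equation}
By \eqref{e:karlin} the measures $(1+z)^{-1}d\mu_n$ are bounded and tight. Pass to a subsequence with limit $(1+z)^{-1}d\mu$. It suffices to verify the hypotheses of Lemma~\ref{l:rigid}. Note that
\begin{equation}\label{e:F}
0\le r_y-EF_y\le\#\{j\ge1:x_j>X\}.
\end{equation}
The support of $\mu$ is unbounded. Otherwise the right side of \eqref{e:F} is $o(a_n)$ for some $X$, and then $\sum_yyEF_y=a_n\mu_n[0,X]$ contradicts $\sum_yyp_y=\infty$.

\emph{Step 2: the first two coefficients.} Take $u^{(n)}$, $A_n$ and the product law $Q$ from Lemma~\ref{l:prod}. The bound in that lemma is $o(a_n)$. So for fixed $X$, the means of $F_y$ and $M_y$ under $P$ and under $Q$ differ by $o(a_n)$. Moreover
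\begin{equation}\label{e:QF}
y!\,E_QF_y=u^{(n)}_yE_QM_y=a_nu^{(n)}_y\int_{[0,X]}z^{y-1}A_n(z)^{-1}d\mu_n .
\end{equation}
Insert the first inequality of Lemma~\ref{l:zero}, and let $n\to\infty$ and then $X\to\infty$, using \eqref{e:F}. This gives $\limsup u_1^{(n)}\le1$.

Suppose that $0\in\supp\,\mu$. Then the second inequality of Lemma~\ref{l:zero} holds with $b=b_n\to0$. This is clear when there are positive rates tending to zero. When instead $x_0>0$, (S3) lets us take $b=0$ or $b=x_{k_n}$, and $x_{k_n}\to0$ by \eqref{e:tight}. The same argument now gives $\limsup u_2^{(n)}\le1$.

\emph{Step 3: convergence of $A_n$.} Take $y=1$ if $0\notin\supp\,\mu$, and $y=2$ otherwise. In both cases $u^{(n)}_y$ is bounded. The blob and the rates in $[0,\eps]$ contribute at most $\eps^{y-1}a_n\mu_n[0,\eps]$ to $EF_y$. So for $\eps$ small and $X$ large,
\[
\sum_{j\ge1:\,\eps<x_j\le X}Q_{x_j}(y)\ge r_y/2
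\]
for all large $n$. The sum has $O(a_n)$ terms, each at most $u^{(n)}_yX^y/A_n(\eps)$. Hence $A_n(\eps)$ is bounded.

Let $z>0$ lie in $\supp\,\mu$. Every neighbourhood of $z$ contains at least a constant times $a_n$ rates. By Lemma~\ref{l:prod} there are indices $j=j_n$ with
\begin{equation}\label{e:typical}
x_j\to z,\qquad\|P_j-Q_{x_j}\|_1\to0 .
\end{equation}
For an integer $t>4z$, Markov's inequality gives $Q_{x_j}\{0,\dots,t\}\ge1/2$ for large $n$. Thus $A_n(x_j)\le2\max(1,x_j/\eps)^tA_n(\eps)$. As $z$ can be arbitrarily large and the coefficients are nonnegative, the $A_n$ are locally bounded on $\mathbb C$. Along a further subsequence they converge locally uniformly to an entire function $A$, with coefficients $u_y$.

\emph{Step 4: the limiting conditions.} Condition (a) follows from \eqref{e:F} and \eqref{e:QF}, by letting $n\to\infty$ and then $X\to\infty$ through continuity points of $\mu$. Condition (b) follows from \eqref{e:typical} and (S1), by uniform integrability and Fatou's lemma.

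Step 2 gave $u_1\le1$, and $u_2\le1$ if $\mu\{0\}>0$. In the latter case use the cut-off $X=\eps$. Since $P_j(1)\ge EY_j-EY_j(Y_j-1)\ge x_j-x_j^2$, we have
\[
(1-\eps)\,a_n\mu_n[0,\eps]\le EF_1\le u_1^{(n)}a_n\mu_n[0,\eps]+o(a_n).
\]
As $\eps$ is arbitrary, $u_1=1$. This proves (c).
\end{proof}

Put $\rho_z(t)=\min\{(t-z)_+,3z\}$ and $\nu(t)=\sum_j\theta_j/(\theta_j+t)$.

\begin{lemma}\label{l:head}
There is an absolute constant $C$ such that, for every $\theta$, $k$ and $z\ge1$,
\[
\mathbb E\,W(z)\le C\sqrt z\,\nu(z/n),\qquad\text{where}\quad W(z)=\sup_{\phi\in\mathcal S_k}\sum_{j\ge1}|\rho_z(n\phi_j)-\rho_z(n\theta_j)| .
\]
\end{lemma}

\begin{proof}
Let $Y$ have mean $x$ and variance at most $x$. Then $E|\rho_z(Y)-\rho_z(x)|\le\sqrt x$. Using $(t-b)_+\le t^2/(4b)$, the same quantity is at most $x/(2z)$ when $x\le z/2$, and at most $1/2$ when $x\ge8z$. So it is always at most $C\sqrt z\,x/(1+x+z)$.

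As $\rho_z$ is nondecreasing and $\rho_z(1)=0$, the rearrangement contraction and \eqref{e:jensen} give, at every stable point,
\[
\sum_{j\ge1}|\rho_z(x_j)-\rho_z(N_j)|\le C\sqrt z\sum_{j\ge1}\frac{x_j}{1+x_j+z}\le C\sqrt z\sum_i\frac{N_i}{N_i+z}.
\]
By concavity the last sum has expectation at most $\nu(z/n)$. Applying the first paragraph to the true binomial counts gives $\mathbb E\sum_j|\rho_z(n\theta_j)-\rho_z(N_j)|\le C\sqrt z\,\nu(z/n)$ as well.
\end{proof}

\begin{theorem}\label{t:main}
Let $\theta\in\Theta_\kappa$ with $\kappa>1$, and let $k_n\le\infty$ satisfy $k_n/a_n\to\infty$. Then for every $B<\infty$, in probability,
\[
\sup_{\phi\in\mathcal S_{k_n}}\ \max_{1\le j\le BK}\Big|\frac{\phi_j}{\theta_j}-1\Big|\to0,
\qquad
\sup_{\phi\in\mathcal S_{k_n}}\frac{\phi_0+\sum_{j>K}|\phi_j-\theta_j|}{\sum_{j>K}\theta_j}\to0 .
\]
In particular this holds for all local maxima on $\Theta$ or on $\Theta^{(k_n)}$, and for the limits of the EM algorithm from almost every starting point.
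\end{theorem}

The choice $k_n=n$ works for every $\kappa$. The condition on $k_n$ is necessary: if $k_n=O(a_n)$ along a subsequence, then no estimator with values in $\Theta^{(k_n)}$ has either property.

\begin{proof}
With $t=n^{\alpha/2}$ we have $S\le t+2\sum_iN_i/(N_i+t)$. So $\mathbb ES\le t+2\nu(t/n)=o(a_n/\log n)$. Every subsequence therefore has a further subsequence along which Lemma~\ref{l:limit} applies almost surely. The lemma allows any choice of stable points, so its conclusions hold in probability uniformly over $\mathcal S_{k_n}$. They give, for each $z>0$,
\[
\frac{\#\{j\ge1:x_j>z\}}{a_n}\to z^{-\alpha},\qquad
\frac1{a_n}\Big(x_0+\sum_{j\ge1:\,x_j\le z}x_j\Big)\to\frac{\alpha z^{1-\alpha}}{1-\alpha}.
\]
The same limits hold for $n\theta$, by Karamata's theorem. By monotonicity, both $x_{\lceil ta_n\rceil}$ and $n\theta_{\lceil ta_n\rceil}$ tend to $t^{-\kappa}$, locally uniformly in $t>0$. This proves the first claim for $\eps a_n\le j\le BK$, for any $\eps>0$. Together with the second limit it also gives
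\begin{equation}\label{e:tail}
\sup_{\phi\in\mathcal S_{k_n}}\Big(x_0+\sum_{j\ge\eps a_n}|x_j-n\theta_j|\Big)=o_P(a_n).
\end{equation}
Since $n\sum_{j>K}\theta_j\asymp a_n$, the second claim follows.

It remains to treat $j<\eps a_n$. Fix $\eta\le1/3$ and suppose that $|\phi_j/\theta_j-1|>\eta$. Let $z$ be the power of two with $3z/2\le n\theta_j<3z$. By regular variation there is a $c=c(\eta,\theta)>0$ such that $|\theta_i/\theta_j-1|\le\eta/2$ whenever $|i-j|\le cj$. Since $\phi$ is monotone, at least $cj$ indices $i$ satisfy $|\rho_z(n\phi_i)-\rho_z(n\theta_i)|\ge\eta z/2$. Also $\nu(z/n)\le3\nu(\theta_j)=O(j)$. Hence $W(z)\ge c'z\,\nu(z/n)$.

By Lemma~\ref{l:head} this event has probability $O(z^{-1/2})$. For large $n$, all the powers of two concerned exceed $\eps^{-\kappa}/4$. The total probability is thus $O(\eps^{\kappa/2})$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Comparison with the naive estimator}

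For $\kappa<2$ the $L_1$ error of the naive estimator comes from the rare species, and every stable point does better. For $\kappa>2$ every stable point attains the parametric rate.

\begin{theorem}\label{t:naive}
(i) Under the assumptions of Theorem~\ref{t:main} with $1<\kappa<2$,
\[
\sup_{\phi\in\mathcal S_{k_n}}\|\phi-\theta\|_1=o_P(a_n/n),\qquad
\sup_{\phi\in\mathcal S_{k_n}}\frac{\|\phi-\theta\|_1}{\|\hat f-\theta\|_1}\to0\quad\text{in probability}.
\]
(ii) For every $\theta$ and $k$,
\[
\mathbb E\sup_{\phi\in\mathcal S_k}\|\phi-\theta\|_2\le\frac2{\sqrt n},\qquad
\mathbb E\sup_{\phi\in\mathcal S_k}\|\phi-\theta\|_1\le\frac4{\sqrt n}\sum_j\sqrt{\theta_j}.
\]
\end{theorem}

\begin{proof}
(i) Choose $\beta\in(1/2,\alpha)$. Potter's bound gives $\nu(z/n)\le Ca_nz^{-\beta}$ for $1\le z\le n$. If $X$ is a power of four, then $(t-X)_+=\sum_{4^i\ge X}\rho_{4^i}(t)$. So Lemma~\ref{l:head} gives
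\[
\mathbb E\sup_{\phi\in\mathcal S_{k_n}}\sum_{j\ge1}|(x_j-X)_+-(n\theta_j-X)_+|\le Ca_nX^{1/2-\beta}.
\]
By \eqref{e:tail}, $\sum_{j\ge1}|\min(x_j,X)-\min(n\theta_j,X)|\le\eps Xa_n+o_P(a_n)$ uniformly. Let $\eps\to0$ and then $X\to\infty$. Finally, $\|\hat f-\theta\|_1\ge\sum_{j>K}\theta_j\asymp a_n/n$.

(ii) Regard the $Y_0$ blob individuals as species with count one and rate zero. The rearrangement contraction and (S1) give $\|N-x\|_2^2\le x_0+\sum_{j\ge1}\Var\,Y_j\le n$. With \eqref{e:jensen} they also give
\[
\|N-x\|_1\le x_0+\sum_{j\ge1}\min(2x_j,\sqrt{x_j})\le x_0+3\sum_{j\ge1}\frac{x_j}{\sqrt{1+x_j}}\le3\sum_i\sqrt{N_i}.
\]
Take expectations, and add $\mathbb E\|\hat f-\theta\|_2\le n^{-1/2}$ and $\mathbb E\|\hat f-\theta\|_1\le n^{-1/2}\sum_j\sqrt{\theta_j}$.
\end{proof}

\subsection{An inconsistent local maximum}

For populations of at most $n$ species, the global maximum over such populations has $L_1$ error $O_P((\log n)^{-1/2})$ \cite{hs}. Local maxima need not even be consistent.

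\begin{theorem}\label{t:bad}
There are constants $c,C>0$ and probability mass functions $\theta^{(n)}$, all of whose nonzero entries lie in $[1/n,\,Cn^{-1}\log^2n]$, such that the following holds with probability at least $1/2-o(1)$ for a sample of size $n$ from $\theta^{(n)}$.

The likelihood on $\Theta$ has a local maximum $\phi$, with at most $n$ species and no blob, such that $\|\phi-\theta^{(n)}\|_1\ge2c$. For each finite $k\ge n$ there is a nonempty open set of starting points from which all EM iterates stay at distance at least $c$ from $\theta^{(n)}$.
\end{theorem}

The idea is as follows. Take classes of species with equal rates, well separated from each other, and give the fitted classes slightly wrong sizes. Some observations are then handed from each class to the next. Suppose that class $j$ loses $J_j$ observations lying $a_j$ standard deviations to its right, and gains $J_{j-1}$ observations lying $b_{j-1}$ standard deviations to its left. If $J_ja_j^2>J_{j-1}b_{j-1}^2$, the class is underdispersed, and splitting it lowers the likelihood.

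By alternating large and small classes, we can meet this condition while $J_j$ decreases geometrically, faster than the class sizes. Only the last class gains without losing. After $O(\log n)$ steps its gain is smaller than its sampling noise, and it is underdispersed by chance half of the time.

\section{Discussion}\label{s:disc}

Theorems~\ref{t:em}--\ref{t:naive} settle, for the class $\Theta_\kappa$ of \cite{agz}, the three difficulties listed in the introduction. The estimator extends correctly into the unobserved tail, the sieve may be cut at any level of larger order than the number of observed species, and no global optimisation is needed. The bad fixed points of the algorithm attract only a null set. Theorem~\ref{t:bad} shows that the worst case theory of \cite{ados,ho,hs} cannot be transferred to local maxima.

\begin{remark}
In \cite{agz} every rate exponent below $1/4$ is stated for the PML on $\Theta_\kappa$. The argument there does not account for the growth of its cut-off $r$ as the target accuracy shrinks. When this is included, it yields exponents below $(1-1/\kappa)/4$. Theorem~\ref{t:naive} gives the exponent $1-1/\kappa$ for $\kappa<2$, up to a slowly varying factor, and $1/2$ for $\kappa>2$.
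\end{remark}

\begin{remark}
We have treated the EM algorithm with an exact E step. We have not bounded the number of iterations or analysed the stochastic approximation. The proof of Theorem~\ref{t:main} uses compactness and gives no rate for the gain over the naive estimator. In Theorem~\ref{t:bad} the constant $c$ is very small, and we do not claim that a customary starting point is trapped.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{t:em}}\label{a:em}

(i) If $x_j>0$, the first two derivatives of $\ell$ with respect to $\log x_j$ are $EY_j-x_j$ and $\Var\,Y_j-x_j$. This gives (S1), which is trivial when $x_j=0$. Since $\partial_0\ell=U_1-1$, we have $U_1\le1$, with equality if $x_0>0$. In that case, if there is room for another species, \eqref{e:add} gives $U_2\le1$.

(ii) \emph{Convergence.} Write the iteration as $x^+_j=x_jg_j$, where $g_j=\partial_j\log Z$. Jensen's inequality gives
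\[
\ell(x^+)-\ell(x)\ge\sum_jx_j^+\log(x_j^+/x_j)\ge\sum_j\Big(\sqrt{x_j^+}-\sqrt{x_j}\Big)^2 .
\]
So $Z$ increases along the orbit and the $g_j$ stay bounded. Put $z_j=\sqrt{x_j}$ and $h(z)=e^{\ell(x)}$. The function $h$ is real analytic, and $\partial_jh=2h\,(\sqrt{g_j}+1)(z_j^+-z_j)$. Hence, along the orbit,
\[
h(z^+)-h(z)\ge c\,\|\nabla h(z)\|\,\|z^+-z\|,
\]
and $h(z^+)=h(z)$ only if $z^+=z$. A bounded sequence with these two properties, for an analytic $h$, converges \cite[Theorem 3.2]{ama}. The limit is a fixed point, so $EY_j=x_j$ there.

\emph{The variance condition.} We follow the usual argument for avoidance of saddle points; see \cite{lee}. In the open simplex the Jacobian of \eqref{e:em} is $\Cov(Y)\,\mathrm{diag}(x)^{-1}$. Any species can carry a singleton, which can then be moved to the blob. So the kernel of $\Cov(Y)$ consists of the constant vectors. The map is therefore a local diffeomorphism of the open simplex, and preimages of null sets are null.

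Suppose that $\Var\,Y_j>x_j$ at a fixed point. The Jacobian there is block triangular, and its block on the positive coordinates, $\Cov(Y)\,\mathrm{diag}(x)^{-1}$, has an eigenvalue above one. Split the tangent space of the simplex into invariant subspaces $V_+$ and $V_-$, for the eigenvalues of modulus above one and at most one. Choose norms in which the Jacobian expands $V_+$ by at least $\lambda$ and $V_-$ by at most $\lambda'$, where $1<\lambda'<\lambda$.

Take two points in a small closed ball about the fixed point, whose difference has its larger component in $V_+$. Their images have the same property, and that component grows by a fixed factor above one. So the set of points whose orbits stay in the ball meets each translate of $V_+$ at most once, and it is null. Countably many such balls cover all these fixed points with their interiors. Taking preimages, we see that only a null set of orbits converges to any of them. Thus (S1) holds at the limit for almost every start.

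\emph{The remaining conditions.} If $x_0>0$ at the limit, then $U_1=g_0=1$. If $x_0=0$, then $U_1\le1$, since otherwise the blob would eventually increase along the orbit. This is (S2).

For (S3), suppose that $x_j=0<x_0$ at the limit. Expansion in $x_j$ shows that $(\partial_jZ-\partial_0Z)/x_j$ is a polynomial, equal to $Z^{(2)}-\partial_0^2Z$ when $x_j=0$. If this were positive at the limit, $x_j/x_0$ would eventually increase along the orbit, although it tends to zero. Hence
\[
U_2\le\partial_0^2Z/Z=EY_0(Y_0-1)/x_0^2\le1 .\tag*{$\Box$}
\]

\section{Proof of Theorem~\ref{t:bad}}\label{a:bad}

The notation of Section~\ref{s:model} stays in force, and all other symbols are defined afresh. We write $\Po_z$ for the Poisson mass function with mean $z$, and $v=\sqrt y$ for a count $y$.

\subsection{The population}

We fix three constants in turn: $s$ large, $\eps$ small and $t_0$ large. Then $n$ is taken large. In this subsection $o(1)$ denotes a quantity that these choices make as small as we please, uniformly in $n$ and in the indices. The constants $c,C$ are absolute.

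Let $R=2\lceil\frac14\log n\rceil$. Define rates $z_i$, $0\le i\le R$, and boundaries $y_i$, $0\le i<R$, by
\[
z_i=t_i^2,\qquad y_i=v_i^2,\qquad v_i=t_i+5s,\qquad t_{i+1}=v_i+b_i .
\]
Here $b_i=s$ for even $i$, and $b_i=(49s^2-\frac12)^{1/2}$ for odd $i<R-1$. The last gap $b_{R-1}$ is chosen below. Let $I(y,z)=y\log(y/z)-y+z$. Define weights by $w_0=W$ and
\[
w_ie^{-I(y_i,z_i)}=w_{i+1}e^{-I(y_i,z_{i+1})}=:\omega_i .
\]
We have $I(v^2,t^2)\ge(v-t)^2$, and $I(v^2,t^2)=2(v-t)^2+O(|v-t|^3/v)$ for $|v-t|\le v/2$. Hence
\[
w_{i+2}/w_i=e^{-1+o(1)}\quad(i+2<R),\qquad w_{R-1}=Wn^{-1/4+o(1)} .
\]
Choose $b_{R-1}$ so that $w_R=Wn^{-1/10}$. Then $b_{R-1}\asymp\sqrt{\log n}$ and $z_R=O(\log^2n)$.

Let $J_0=\eps W$. For $0<i<R$ put $J_i=J_{i-1}/20$ if $i$ is odd, and $J_i=2J_{i-1}$ if $i$ is even. Put
\[
f_i=w_i\Po_{z_i},\quad f=\sum_if_i,\quad\pi_i=\frac{f_i}f,\quad\Pi_i=\sum_{j\le i}\pi_j,\quad\sigma_i=f\,\Pi_i(1-\Pi_i),\quad q_i=\sum_y\sigma_i(y).
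\]
With $z_i'=(t_i+1)^2$ and numbers $d_i$ still to be chosen, the expected number of species seen $y$ times will be essentially
\begin{equation}\label{e:g}
g=f+\sum_{i<R}\frac{J_i}{q_i}\,f\Pi_i+\sum_{i<R}d_i\big(\Po_{z_i'}-\Po_{z_i}\big)+3f(0)\Po_0 .
\end{equation}
The last term stands for fictitious species of rate zero.

We measure the shift and the overdispersion of class $j$ by
\[
H_{1j}(y)=\frac{y-z_j}{t_j},\qquad H_{2j}(y)=\frac{(y-z_j)^2-y}{z_j},\qquad B_{lj}(g)=\sum_yg(y)\pi_j(y)H_{lj}(y).
\]
The mean of $H_{lj}$ under $\Po_z$ is $((z-z_j)/t_j)^l$, and $|H_{lj}(y)|\le C(1+|v-t_j|)^4$.

\begin{lemma}\label{l:design}
There are $d_i\in[sJ_i,30sJ_i]$ such that
\[
B_{1j}(g)=0,\quad B_{2j}(g)\le-s^2J_j\quad(j<R),\qquad B_{lR}(g)=O(J_{R-1}\log^2n)\quad(l=1,2).
\]
Moreover $d_i\le w_i/2$ and $\sum_iJ_i/q_i\le1/2$. The ratio $u=g/f$ satisfies $|u(0)-4|\le1/2$, and $|u(y)-1|\le1/2$ for $y\ge1$.
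\end{lemma}

\begin{proof}
We have $\log(f_{i+1}/f_i)=2(y-y_i)\log(t_{i+1}/t_i)$. This has the sign of $v-v_i$, and
\begin{equation}\label{e:ratio}
|\log(f_{i+1}/f_i)|\ge10s\,|v-v_i| .
\end{equation}
Consequently
\begin{equation}\label{e:sides}
f\Pi_i\le2f_i\le2f_{i+1}\quad(y\ge y_i),\qquad f(1-\Pi_i)\le2f_{i+1}\le2f_i\quad(y\le y_i),
\end{equation}
and $\sigma_i$ is within a factor two of $\min(f_i,f_{i+1})$.

By Stirling's formula, $f_j(y)\asymp(1+v)^{-1}w_je^{-I(y,z_j)}$. Convexity of $I$ in $y$ then gives $\sigma_i(y)\le C\omega_i(1+v)^{-1}e^{-s|v-v_i|}$. Also $\sigma_i(y)\ge c\,\omega_i/v$ for $0\le v-v_i\le1/s$. Therefore $q_i\asymp\omega_i/s$, and
\begin{equation}\label{e:q}
e^{-Cs^2}w_i\le q_i\le e^{-s^2}\min(w_i,w_{i+1}),\qquad\sum_{|v-v_i|>h}\sigma_i(y)\le Cq_ie^{-csh}\quad(h>0).
\end{equation}

We evaluate $B_{lj}$ on the four parts of \eqref{e:g}, first for $j<R$. Clearly $B_{lj}(f)=0$. Since $\sum_yf_jH_{lj}=0$,
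\[
B_{lj}(f\Pi_i)=-\sum_y\sigma_i\frac{\pi_j}{\Pi_i}H_{lj}\quad(j\le i),\qquad
B_{lj}(f\Pi_i)=\sum_y\sigma_i\frac{\pi_j}{1-\Pi_i}H_{lj}\quad(j>i).
\]
By \eqref{e:ratio} and \eqref{e:q} it follows that
\[
\frac{B_{lj}(f\Pi_i)}{q_i}=
\begin{cases}
-(10s)^l(1+o(1)),&j=i,\\
(-2b_i)^l(1+o(1)),&j=i+1,\\
O(e^{-cs^2|i-j|}),&\text{otherwise}.
\end{cases}
\]
In the first two cases the sum is dominated by $|v-v_i|\le1$. In the third, split it halfway between $v_i$ and the nearer boundary of class $j$. Use \eqref{e:ratio} on the side of $v_i$ and \eqref{e:q} on the other side.

The same splitting, with the Poisson tail bound $\Po_{t^2}\{|v-t|>h\}\le2e^{-h^2}$, gives
\begin{equation}\label{e:leak}
\sum_y\big(\Po_{z_i}+\Po_{z_i'}\big)\,\pi_j\,(1+|H_{lj}|)=O(e^{-cs^2|i-j|})\qquad(j\ne i),
\end{equation}
and $B_{li}(\Po_{z_i'}-\Po_{z_i})=2^l+o(1)$. The last part of \eqref{e:g} contributes $3w_je^{-z_j}(-t_j)^l=o(J_j)$, by the choice of $t_0$.

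Note that $J_i/J_j\le20^{|i-j|}$. So the equations $B_{1j}(g)/J_j=0$, $j<R$, form a linear system for the $d_i/J_i$, whose matrix is within $o(1)$ of twice the identity in the $\ell_\infty$ operator norm. With $J_{-1}=0$, the right sides are
\[
10s+2b_{j-1}J_{j-1}/J_j+o(s)\in[9s,51s].
\]
The system thus has a solution in the stated range. For this solution,
\[
B_{2j}(g)=-100s^2J_j+4b_{j-1}^2J_{j-1}+o(s^2J_j).
\]
The middle term is $80s^2J_j$ for odd $j$, and at most $98s^2J_j$ for even $j$. Hence $B_{2j}(g)\le-s^2J_j$.

For $j=R$ the same upper bounds hold, with an extra factor $Cb_{R-1}^4$ coming from $H_{lR}$. This gives the bound on $B_{lR}(g)$.

Finally, $w_i\Po_{z_i'}\le e^{Cs^2}f$. Indeed, its ratio to $f_i$ increases with $y$, its ratio to $f_{i+1}$ decreases, and both ratios are at most $e^{Cs^2}$ at $y_i$. The numbers $J_i/w_i$ decrease geometrically over periods of two, so $\sum_iJ_i/w_i\le\eps e^{Cs^2}$. The remaining claims follow from \eqref{e:q} when $\eps$ is small.
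\end{proof}

Thus $g$ is a mixture of Poisson mass functions with positive weights, and it is proportional to $W$. Choose $W$ so that $\sum_yyg(y)=n$. Then $W\asymp n$.

Round the weights of $g$ down to integers. Let $\theta^{(n)}$ have that many species at each positive rate, with probabilities proportional to the rates. From now on $o(\cdot)$ has its usual meaning, and $\tO(\cdot)$ hides a fixed power of $\log n$. Each $n\theta^{(n)}_j$ equals its nominal rate times $1+\tO(1/n)$, and lies in $[1,O(\log^2n)]$.

Since $J_{R-1}\asymp n^{1-(\log10)/4}$ lies between $n^{0.42}$ and $n^{0.43}$, we have
\begin{equation}\label{e:room}
J_i\ge n^{0.01}\sqrt{w_i}\quad(i<R),\qquad J_{R-1}\le n^{-0.01}\sqrt{w_R}.
\end{equation}

\subsection{The local maximum}

Put $m_i(y)=g(y)\pi_i(y)=u(y)f_i(y)$ and $k_i=\lfloor\sum_ym_i(y)\rfloor$, so that $w_i/3\le k_i\le5w_i$. We fit $k_i$ species in class $i$, and put $r_0=\sum_ik_i-K$. Counts above $L=\log^3n$ contribute negligibly to all the sums below.

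\emph{Step 1: the data.} With probability tending to one, the following hold.
\begin{itemize}
\item All counts are at most $L$.
\item For each true group and each $y$, the number of its species seen $y$ times is $m+\tO(\sqrt{m+1})$, where $m$ is the corresponding term of $g(y)$. In particular $r_y=g(y)+\tO(\sqrt{g(y)+1})$ for $0\le y\le L$.
\item $\sum_y\Pi_i(y)(r_y-g(y))=\tO(\sqrt{w_i})$ for all $i<R$.
\end{itemize}
For independent Poisson counts, Bernstein's inequality gives these with failure probability $O(1/n)$. In the last item, bound the variance of $\Pi_i$ by the mean of $1-\Pi_i$ for species to the left of $y_i$, and by the mean of $\Pi_i$ for those to the right. The groups at the rates $z_j$ then contribute at most $4q_i$, and those at the rates $z_j'$ contribute $O(J_i)$, by \eqref{e:leak}. Rounding changes the means by $\tO(1)$. Conditioning on the total count $n$ multiplies the failure probability by $O(\sqrt n)$.

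\emph{Step 2: tables.} A \emph{table} is an array of nonnegative integers $T_i(y)$, $0\le i\le R$, $0\le y\le L$, with row sums $k_i$ and column sums $r_y$. It records how many species of class $i$ receive the count $y$. There are $e^{\tO(1)}$ tables. Let
\[
D(T)=\sum_{i,y}\Big(T_i(y)\log\frac{T_i(y)}{m_i(y)}-T_i(y)+m_i(y)\Big).
\]
Since $m_i(y)\ge e^{-\tO(1)}$, we have $D(T)=\tO(1)$ if and only if $T_i(y)=m_i(y)+\tO(\sqrt{m_i(y)+1})$ in every cell. Call such a table \emph{close}.

A close table exists. Round the array $r_y\pi_i(y)$ within each column. By Step 1, the total of rows $0,\dots,i$ is then wrong by $\tO(\sqrt{w_i})$. Correct this by a transfer between rows $i$ and $i+1$ in column $\lfloor y_i\rfloor$, where both $m_i$ and $m_{i+1}$ are at least $w_i/\tO(1)$.

\emph{Step 3: maximising over the class rates.} Give class $i$ the rate $\zeta_i=z_ie^{\xi_i/t_i}$, use no blob, and restrict to the ball $\|\xi\|^2:=\sum_ik_i\xi_i^2\le n^{0.1}$. Put $h_i=\xi_iH_{1i}$, which tends to zero uniformly for $y\le L$. Then
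\[
\Po_{\zeta_i}(y)=\frac{m_i(y)}{w_iu(y)}\,e^{h_i(y)-\Lambda_i},\qquad
\Lambda_i=z_i\big(e^{\xi_i/t_i}-1-\xi_i/t_i\big)\ge\xi_i^2/3 .
\]
The margins of a table are fixed, so Stirling's formula gives
\begin{equation}\label{e:tables}
e^{\ell}=\Omega\sum_T\exp\Big\{-D(T)+\sum_{i,y}T_ih_i-\sum_ik_i\Lambda_i+\tO(1)\Big\},
\end{equation}
where $\Omega$ depends on neither $T$ nor $\xi$.

Let $h(y)=h_i(y)$ for $y_{i-1}<y\le y_i$, with $y_{-1}=-1$ and $y_R=\infty$. Then
\[
\sum_{i,y}T_ih_i=\sum_{i,y}(T_i-m_i)(h_i-h)+\sum_y(r_y-g(y))h(y)+\sum_{i,y}m_ih_i .
\]
The second sum is $\tO(\|\xi\|)$ by Step 1, because $g=O(w_i)$ on $(y_{i-1},y_i]$. The third is $O(\|\xi\|)$ by Lemma~\ref{l:design} and \eqref{e:room}.

For the first sum, use $(T-m)a\le T\log(T/m)-T+m+m(e^a-1-a)$ with $a=2(h_i-h)$. This bounds it by $\frac12D(T)+2\sum_{i,y}m_i(h_i-h)^2$. Put $\sigma_{-1}=\sigma_R=0$. By \eqref{e:sides} and \eqref{e:q},
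\[
\sum_{i,y}m_i(h_i-h)^2\le C\sum_i\xi_i^2\sum_y(\sigma_{i-1}+\sigma_i)H_{1i}^2\le\frac{\|\xi\|^2}{100}.
\]
Here the inner sum is at most $Cs^2e^{-s^2}w_i$ for $i<R$, and is $\tO(w_{R-1})$ for $i=R$.

Each exponent in \eqref{e:tables} is therefore at most $-\frac12D(T)-\frac14\|\xi\|^2+\tO(1)$. At $\xi=0$ a close table has exponent at least $-\tO(1)$. So every maximiser of $\ell$ on the ball has $\|\xi\|=\tO(1)$ and is interior. At such a point, $T$ is close with $P$-probability at least $1-n^{-10}$. Stationarity gives $E\sum_yyT_i(y)=k_i\zeta_i$, and hence $\sum_ik_i\zeta_i=n$. Also $\zeta_i=z_i+o(1)\ge1$, so at most $n$ species are fitted.

\emph{Step 4: no class can be split.} In logarithmic coordinates the Hessian of $\ell$ is $\Cov(Y)-\mathrm{diag}(x)$. Consider the vectors that sum to zero within every class. By symmetry the Hessian acts on their class $i$ components as multiplication by $EV_i-\zeta_i$, where $V_i$ is the unbiased sample variance of the counts in class $i$. We have
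\[
(k_i-1)V_i\le\sum_yT_i(y)(y-z_i)^2=z_i\sum_yT_iH_{2i}+\sum_yyT_i(y).
\]
So this eigenvalue is negative as soon as $E\sum_yT_iH_{2i}<-2$. For $i<R$ this holds by Lemma~\ref{l:design} and \eqref{e:room}, because
\[
E\sum_yT_iH_{2i}=B_{2i}(g)+\tO(\sqrt{w_i}).
\]

For $i=R$, let $T^*(y)$ count the true species of nominal rate $z_R$ that are seen $y$ times. For a close table,
\[
T_R(y)-T^*(y)=m_R(y)-f_R(y)+\tO(\sqrt{w_{R-1}}).
\]
For $y\le y_{R-1}$ this holds because $m_R(y)$ and $f_R(y)$ are $O(w_{R-1})$. For larger $y$, compare $r_y-T_R(y)$ with $r_y-T^*(y)$. Their nominal values $g-m_R$ and $g-f_R$ are $O(w_{R-1})$, by \eqref{e:sides} and the Poisson tail bound. Hence, by Lemma~\ref{l:design} and \eqref{e:room},
\[
E\sum_yT_RH_{2R}=\sum_yT^*H_{2R}+B_{2R}(g)+\tO(\sqrt{w_{R-1}})=\sum_yT^*H_{2R}+o(\sqrt{w_R}).
\]

These true species have total probability $\tO(n^{-0.1})$. So their counts are within total variation distance $o(1)$ of independent $\Po_{z_R}$ variables. Under $\Po_{z_R}$, the function $H_{2R}$ has mean zero, variance two and a bounded fourth moment. By the central limit theorem, the last eigenvalue is negative, at all maximisers, with probability at least $1/2-o(1)$.

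\emph{Step 5: no species can be added.} Let $M=\sum_i\zeta_iT_i(0)\ge r_0\ge1$ be the total rate of the unseen fitted species. Apply the transfer in the proof of Lemma~\ref{l:zero} with $y=1$ and no cut-off. Every $Y'$ has an unseen species, so no weight is lost, and
\[
U_1=E\sum_{j:\,Y_j=1}\frac1{M+x_j}\le r_1\,E\frac1M .
\]
For close tables, $M=u(0)f(1)+o(n)$. Also $r_1=u(1)f(1)+o(n)$ and $f(1)\asymp n$. So $U_1\le3/7+o(1)$.

\emph{Step 6: conclusion.} Take a maximiser from Step 3. By symmetry, the gradient of $\ell$ in the splitting directions vanishes wherever rates are constant within classes. Near the maximiser the Hessian in those directions is negative definite. So we have a local maximum in the positive coordinates.

Placing a small total rate $\tau$ on further species and the blob changes $\ell$ by $(U_1-1)\tau+O(\tau^2)$, uniformly nearby, and this is negative. We have thus found a local maximum $\phi$ on $\Theta$.

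The population has $\lfloor d_0\rfloor\asymp n$ species of rate $z_0'+o(1)$. This rate differs by at least one from zero and from every $\zeta_i$. So $\|\phi-\theta^{(n)}\|_1\ge\lfloor d_0\rfloor/n$, which is bounded away from zero.

Finally, embed the maximisers of Step 3 in the simplex of a sieve with $k\ge n$. They form a compact set $\mathcal C$ of fixed points, and we have shown that $\ell$ is strictly smaller on the rest of a neighbourhood of $\mathcal C$. The EM map is continuous there and does not decrease $\ell$. Orbits starting close enough to $\mathcal C$ therefore stay in any prescribed neighbourhood of $\mathcal C$. \hfill$\Box$

\end{document}
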